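# Quadratically Constrained Least Squares: Global Minimization at a Linear Rate without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**A descent method is developed for minimizing a quadratic cost subject to quadratic equations. It covers least squares with one quadratic constraint of any signature, problems with two homogeneous constraints on a vector, and problems with $q<(r+1)(r+2)/2$ trace constraints on a matrix with $r$ columns. It is assumed that some Lagrangian is strictly convex, and that the constraint gradients are independent on the initial level set. Each iteration solves the problem exactly on a small subspace containing $p$ randomly initialized auxiliary vectors, and uses on average a bounded number of matrix-vector products. From any feasible start, the iterates remain feasible and approach the set of global minimizers with probability one. This strengthens a theorem of de Ruiter, which gives stationary points for one semi-definite constraint. If $p$ is at least the nullity of the optimal Lagrangian matrix, the cost converges linearly after an initial phase whose length is bounded explicitly with high probability. Neither strict complementarity nor uniqueness of the minimizer is required.**

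## I. Introduction

Sun vector estimation and constrained Kalman filtering both lead to least squares problems with a quadratic equality constraint. For a positive semi-definite constraint matrix, de Ruiter [1] proposed a line search along curves in the constraint set. Theorem 1 of [1] shows that the iterates approach the set of stationary points and that the steps tend to zero. It provides neither global optimality nor a rate.

A single constraint can be handled globally by factorizations and a search for the multiplier [2, 3]. Among methods based on matrix-vector products, most results concern a sphere or a ball. The sequential subspace method [4] reaches a global minimizer if an extreme eigenvector is supplied, and converges linearly on nondegenerate problems [5]. Projected and Riemannian gradient methods reach a global minimizer from one of two special starts [6, 7]. For the most degenerate problems, the local rate obtained for projected gradients in [8] is $O(k^{-2})$. The Krylov bounds of [9], and the bounds of [10] for a general quadratic constraint, give a linear rate when the optimal Lagrangian Hessian is nonsingular. When it is singular (the hard case), they require roughly $\epsilon^{-1/2}$ products for accuracy $\epsilon$. It was suggested in [9] that an eigenvalue gap should yield a linear rate for the ball in this case too.

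With more constraints, the relevant eigenvectors change with the multipliers and cannot be computed beforehand. Such problems are usually treated through their semidefinite relaxation, which has solutions of low rank [11, 12] and can be solved in factored form [13, 14]. The spectral bundle method [15] and the subspace method of [16] compute eigenvectors at every step. Linear rates for low-rank methods are proved under strict complementarity in [17, 18], and the eigensolver-based method of [19] is analyzed under quadratic growth. Strict complementarity is avoided in [20], for an augmented Lagrangian method with full semidefinite projections under a strong second-order condition. It is also avoided in [21], for strongly convex costs without equality constraints.

This paper obtains global optimality and a linear rate, counted in matrix-vector products, without strict complementarity or any second-order sufficient condition. The search over small subspaces is taken from [4], and the use of a block of approximate eigenvectors from [15, 16]. The new ingredient is the measure of progress, namely the distance from a minimizer to an auxiliary *subspace*. Near optimality, one power step per iteration contracts this distance, even if the cost is flat to third order at the minimizer. To the author's knowledge, no earlier result gives a linear rate in products, with a bounded number of stored vectors, under the hypotheses used here.

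Unlike [1], the method computes multipliers, although only for a problem of fixed size. It is therefore intended for problems much larger than its search subspace. Exact arithmetic and exact solution of the small problems are assumed. For a single constraint, the gain over [9, 10] is at high accuracy, and their bounds for low accuracy are better than those proved here.

Section II formulates the problems and shows the limitations of the algorithm in [1]. Section III presents the algorithm, the main theorem and an accelerated variant. Section IV gives applications, Section V concludes, and Appendix A contains the proofs.

## II. Problem Formulation

The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$, with $\langle X,Y\rangle=\mathrm{trace}[X^TY]$. A subspace $\mathcal U$ is said to contain a matrix if it contains its columns. For symmetric $G$, "$G\ge0$ on $\mathcal U$" means that $u^TGu\ge0$ for all $u\in\mathcal U$.

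**Problem 1**

Find $x\in\mathbb R^n$ to minimize

$$J(x)=\tfrac12(y-Hx)^TW(y-Hx)\quad\text{subject to}\quad x^TDx=\ell, \tag{1}$$

where $W=W^T>0$, $D=D^T$, $\ell>0$, and the constraint set is nonempty. With $\overline W=H^TWH$, it is assumed that $\overline W+\mu D>0$ for some $\mu\in\mathbb R$.

Reference [1] treats the case $\overline W>0$, $D\ge0$. Here $D$ may be indefinite and $H$ may be rank deficient. The results are proved for a still larger class.

**Problem 2**

Given symmetric $N\times N$ matrices $D_0,\dots,D_q$, find $X\in\mathbb R^{N\times r}$ to minimize

$$f(X)=\langle X,D_0X\rangle\quad\text{subject to}\quad\langle X,D_iX\rangle=\ell_i,\quad i=1,\dots,q. \tag{2}$$

Let a feasible $X_0$ be given, and let $\mathcal J$ be the set of feasible $X$ with $f(X)\le f(X_0)$. The Lagrangian matrix is $G(\lambda)=D_0+\sum_{i=1}^q\lambda_iD_i$. The following assumptions are made throughout.

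- **(H1)** $1\le q<(r+1)(r+2)/2$. For a vector unknown, this allows two constraints.
- **(H2)** $G(\lambda)>0$ for some $\lambda$, which need not be known.
- **(H3)** $D_1X,\dots,D_qX$ are linearly independent for every $X\in\mathcal J$.

Problem 1 is the case $r=1$, $q=2$, $N=n+1$, with unknown $\xi=[x^T\ t]^T$ and

$$D_0=\tfrac12[H\ \ {-y}]^TW[H\ \ {-y}],\quad D_1=\mathrm{diag}\{D,0\},\quad D_2=\mathrm{diag}\{0,1\},\quad \ell_1=\ell,\quad \ell_2=1. \tag{3}$$

A feasible $\xi$ has $t=\pm1$ and $f(\xi)=J(x/t)$. Assumption (H2) holds with $\lambda_1=\mu/2$ and $\lambda_2$ large. Assumption (H3) holds because $Dx\ne0$ and $t\neq0$. Thus every instance of Problem 1 satisfies (H1)–(H3).

The semidefinite relaxation of Problem 2 and its dual are

$$\min\{\langle D_0,Y\rangle:\ Y\ge0,\ \langle D_i,Y\rangle=\ell_i,\ i=1,\dots,q\},\qquad \max\Big\{-\sum_i\ell_i\lambda_i:\ G(\lambda)\ge0\Big\}. \tag{4}$$

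Strict complementarity means that $\operatorname{rank}Y+\operatorname{rank}G(\lambda)=N$ for some optimal pair.

In the algorithm of [1], $x_{k+1}$ is obtained by scaling $x_k+\alpha_kb_k$ onto the constraint set, where $0<\alpha_k\le\alpha_{\max}$. When $\overline W=I$, the direction $b_k$ is the orthogonal projection of $-\nabla J(x_k)$ onto the tangent space. The suggested start is the scaled unconstrained solution. The following example shows that this algorithm must be changed to obtain either global optimality or a linear rate.

**Proposition 1**

Let $n\ge2$, $H=W=I$, $D=\mathrm{diag}\{1,\frac14,\dots,\frac14\}$ and $\ell=1$. Let $e_1,e_2$ be the first two coordinate vectors.

(a) For $y=e_2$, the suggested start is stationary but not optimal.

(b) For $y=\frac32e_2$, strict complementarity fails. Let $x_0=e_1\sin\phi_0+2e_2\cos\phi_0$, where $0<\phi_0\le1$ and $\alpha_{\max}\phi_0^2\le\frac13$. Then the iterates of [1] satisfy

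$$J(x_k)-\min J\ge\tfrac16\left(\phi_0^{-2}+9\alpha_{\max}k\right)^{-2}.$$

**Proof** See Appendix A 1.

## III. Main Results

The search curve of [1] will be replaced by the intersection of the constraint set with a small subspace. Minimization over this intersection has the following certificate, which follows from standard results.

**Proposition 2**

Let $X\in\mathcal J$, and let $\mathcal U$ contain $X,D_0X,\dots,D_qX$. Then Problem 2 restricted to $\mathcal U$ has a global minimizer $X^+$, and there is a $\lambda$ such that

$$G(\lambda)\ge0\ \text{ on }\mathcal U,\qquad \langle Z,G(\lambda)Z\rangle=f(Z)-f(X^+)\ \text{ for every feasible }Z\in\mathbb R^{N\times r}. \tag{5}$$

**Proof** See Appendix A 2.

Taking $\mathcal U=\mathbb R^N$ gives a global minimizer $X_*$, with cost $f_*$, and a matrix $G_*=G(\lambda_*)\ge0$ with $G_*X_*=0$. By (H3), $G_*$ is unique. Its eigenvalues are denoted by $0=g_1\le\dots\le g_N$.

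By (H2), the set $\mathcal J$ is compact. Define

$$R=\max_{X\in\mathcal J}\|X\|_F,\qquad \theta=\min\left\{\frac{\|EX\|_F}{R\|E\|}:\ X\in\mathcal J,\ 0\ne E\in\mathrm{span}\{D_1,\dots,D_q\}\right\}. \tag{6}$$

Then $0<\theta\le1$ by (H3). Given positive bounds $d_i\ge\|D_i\|$, set

$$\beta(\lambda)=2\Big(d_0+\sum_{i=1}^q|\lambda_i|d_i\Big)\ge2\|G(\lambda)\|,\qquad S(\lambda)=I-\frac{G(\lambda)}{\beta(\lambda)}. \tag{7}$$

Finally, let

$$\Lambda=\left(\sqrt{\|G_*\|}+\frac{\sqrt{f(X_0)-f_*}}{\theta R}\right)^2,\qquad L=\max\{\beta(\lambda):\ \|G(\lambda)\|\le\Lambda\}. \tag{8}$$

Since $D_1,\dots,D_q$ are independent, $L$ is finite. The value $\|G(\lambda)\|=\Lambda$ is attained, so $L\ge2\Lambda\ge2\|G_*\|$. Algorithm 1 below does not need to know $R$, $\theta$, $\Lambda$ or $L$.

For $X_k\in\mathcal J$, write $\Delta_k=f(X_k)-f_*$ and $\delta_k=\Delta_k/(LR^2)$. Let $\bar\lambda_k$ minimize $\|G(\lambda)X_k\|_F$, which is a linear least squares problem in $q$ unknowns, and set $\bar G_k=G(\bar\lambda_k)$.

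**Proposition 3**

Let $(X_{k+1},\lambda_k)$ be obtained from $X_k\in\mathcal J$ as in Proposition 2, and let $G_k=G(\lambda_k)$. Then $\beta(\lambda_k)\le L$, $\beta(\bar\lambda_k)\le L$, $\delta_{k+1}\le\delta_k\le1$, and

$$\max\{\|G_k-G_*\|,\|\bar G_k-G_*\|\}\le\frac{2L}{\theta}\sqrt{\delta_k},\qquad \|G_k-\bar G_k\|\le\frac L\theta\sqrt{\delta_k-\delta_{k+1}}. \tag{9}$$

**Proof** See Appendix A 3.

The next proposition is the source of the linear rate. It is stated for general matrices because it is used twice. Let $M_*\ge0$ have eigenvalues $m_1\le\dots\le m_N$, and fix $j$ and $\gamma'$ with $0<\gamma'\le m_{j+1}-m_j$. Let $P$ be the orthogonal projector onto the span of the first $j$ eigenvectors, and let $Q=I-P$. A subspace is called *aligned* if it contains a $j$-dimensional subspace on which $\|Qv\|\le\|Pv\|$.

**Proposition 4**

Let $Z\in\mathbb R^{N\times r}$ and let $\mathcal V_0$ be aligned. For $0\le k<K$, let $\mathcal V_{k+1}=(I-M_k/\beta_k)\mathcal V_k$, where $M_k$ is symmetric and

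1. $\|M_k-M_*\|\le\gamma'/4$ and $2\|M_k\|\le\beta_k\le L'$,
2. $M_k\ge0$ on $\mathcal V_k+M_k\mathcal V_k$,
3. $\varepsilon_{k+1}:=-\langle Z,M_kZ\rangle\ge0$.

Then

$$\varepsilon_k\le L'\|Z\|_F^2\,e^{-\gamma'k/(4L')},\qquad 1\le k\le K. \tag{10}$$

**Proof** See Appendix A 4.

Aligned subspaces and directions of negative curvature are both found by the power method. Estimates of the following kind are standard [22, 23].

**Proposition 5**

Let $M$ be symmetric, with $0<\beta\le L'$ and $\beta\ge2\|M\|$. Let $\Xi\in\mathbb R^{N\times p}$ have independent standard normal entries, and let $\mathcal V$ be the range of $(I-M/\beta)^\tau\Xi$, where $\tau\ge1$ is an integer.

(a) For $0<t\le\frac12$, with probability at least $1-t\sqrt N$, the space $\mathcal V$ contains a unit vector $v$ with $v^TMv\le\lambda_{\min}(M)+2L'\ln(1/t)/\tau$.

(b) If $j\le p$ and $\|M-M_*\|\le\gamma'/4$, then $\mathcal V$ is aligned with probability at least $1-3p^2\sqrt N\,e^{-\gamma'\tau/(3L')}$.

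**Proof** See Appendix A 5.

These results lead to the following algorithm.

**Algorithm 1**

Choose $1\le p<N$ and a feasible $X_0$, and set $k=0$. For $\tau=1,2,4,8,\dots$, carry out a stage consisting of $\tau+\tau^2$ of the following iterations.

1. In the first $\tau+1$ iterations of the stage, draw a new standard normal $\Xi\in\mathbb R^{N\times p}$, and let $\mathcal V_k$ be the range of $S(\bar\lambda_k)^\tau\Xi$. In the remaining iterations, let $\mathcal V_k=S(\lambda_{k-1})\mathcal V_{k-1}$. Let the columns of $V_k$ be a basis of $\mathcal V_k$.
2. Let $\mathcal U_k$ be spanned by the columns of $X_k$, $V_k$, $D_iX_k$ and $D_iV_k$, for $i=0,\dots,q$. Solve Problem 2 on $\mathcal U_k$ to obtain $X_{k+1}$ and $\lambda_k$ as in Proposition 2. Increase $k$ by one.

The dimension of $\mathcal U_k$ is at most $(q+2)(p+r)$. The draws of a stage use $\tau+\tau^2$ block multiplications, which equals its number of iterations. For fixed $p,q,r$, the first $k$ iterations therefore use $O(k)$ products with the $D_i$, and $O(1)$ vectors are stored.

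For Problem 1 with $p=2$, the dimension of $\mathcal U_k$ is at most ten, and $\mathcal U_k$ contains the steepest descent curve of [1]. The proofs allow further vectors to be added to $\mathcal U_k$, such as the Newton-type direction of [1].

**Theorem 1** Assume (H1)–(H3) and consider Algorithm 1. Every $X_k$ is feasible, $f(X_k)$ is nonincreasing, and with probability one $X_k$ approaches the set of global minimizers. For each $0<\zeta<1$, the following both hold with probability at least $1-\zeta$.

(a) For all $k\ge2$,

$$f(X_k)-f_*\le50LR^2\,\frac{\theta^{-2}+\ln(kN/\zeta)}{\sqrt k}. \tag{11}$$

(b) Suppose that the nullity of $G_*$ is at most $p$, so that $\gamma=\max_{1\le j\le p}(g_{j+1}-g_j)\ge g_{p+1}/p>0$. Then, with $\kappa=L/\gamma$ and an absolute constant $C$,

$$f(X_k)-f_*\le LR^2e^{-k/(32\kappa)}\qquad\text{for all}\quad k\ge C\,\frac{\kappa^4}{\theta^8}\ln^2\frac{N\kappa}{\zeta\theta}. \tag{12}$$

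**Proof** See Appendix A 6.

The eigenvalues $g_2,\dots,g_p$ may be zero or arbitrarily small. The bound (12) thus holds uniformly near problems at which strict complementarity fails, provided $g_{p+1}$ and $\theta$ stay away from zero and $L$ and $R$ stay bounded.

### A. Acceleration

Suppose that a number $\eta$ with $0<\eta\le g_{p+1}$ is known. The final phase can then be preconditioned. At an iteration $s$, let $\psi$ be a polynomial of degree at most $4\sqrt{L/\eta}$ such that

$$|\sqrt t\,\psi(t)-1|\le\tfrac15\qquad\text{for }\eta/2\le t\le\beta(\bar\lambda_s)+\eta. \tag{13}$$

Such a polynomial is constructed in Appendix A 7. Set $B=\psi(\bar G_s+\eta I)$ and $\tau=\lceil60p\ln(3p^2\sqrt N/\zeta)\rceil$. Draw a new $\Xi$, and replace step 1 from iteration $s$ onward by

$$\mathcal V_s=\mathrm{range}\left[(I-B^2\bar G_s/5)^\tau B\,\Xi\right],\qquad \mathcal V_{k+1}=(I-B^2G_k/5)\mathcal V_k. \tag{14}$$

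In step 2, replace $D_iV_k$ by $B^2D_iV_k$.

**Theorem 2** Assume (H1)–(H3), $0<\eta\le g_{p+1}$, $0<\zeta<1$ and $\delta_s\le\left(\theta\eta/(200pL)\right)^2$. Then the modified iterates are feasible and have nonincreasing cost. With probability at least $1-\zeta$,

$$f(X_{s+i})-f_*\le10\,\eta R^2e^{-i/(80p)},\qquad i\ge1. \tag{15}$$

For fixed $p,q,r$ and $0<\epsilon<1$, the error is therefore at most $\epsilon LR^2$ after $O\big(\sqrt{L/\eta}\,\ln(N/(\zeta\epsilon))\big)$ further products.

**Proof** See Appendix A 7.

By (11), the condition on $\delta_s$ is met, with probability at least $1-\zeta$, after a number of iterations that is polynomial in $p$, $L/\eta$, $1/\theta$ and $\ln(N/\zeta)$. This number does not depend on $\epsilon$. Choosing $s$ in this way requires bounds on $L$ and $\theta$.

## IV. Aerospace Applications

### A. Constrained Estimation with Unknown Measurements

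The constrained Kalman corrections in [1] have the form of Problem 1. For online use, the iteration count should be fixed before the measurement is known.

**Corollary 1** Apply Algorithm 1 to Problem 1 through (3), starting from any feasible $x_0$.

(a) With probability one, $x_k$ approaches the set of global minimizers. If the minimizer is unique, then $x_k$ converges to it.

(b) Fix $H,W,D,\ell,x_0$, a bounded set $\mathcal Y$ of measurements, and bounds $d_i$ valid on $\mathcal Y$. Suppose that every positive semi-definite matrix $\overline W+\mu D$ has nullity less than $p$. Then there are $C_1,C_2,c>0$ such that, for each $y\in\mathcal Y$ and $0<\zeta<1$, with probability at least $1-\zeta$,

$$J(x_k)-\min J\le C_1e^{-ck}\qquad\text{for all }k\ge C_2\ln^2(2/\zeta).$$

**Proof** See Appendix A 8.

In the setting of [1], the condition in (b) says that $p$ exceeds the multiplicity of the largest eigenvalue of $\overline W^{-1}D$. If that eigenvalue is simple, as in Proposition 1, then $p=2$ serves for every measurement, including the hard case. If there are several global minimizers, the iterates may move between them, and $x_{k+1}-x_k\to0$ is not asserted.

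### B. Uncertain Measurement Matrix

When $H$ is also uncertain, as with imperfectly aligned sensors, one may use constrained total least squares [24]:

$$\text{minimize}\quad\frac{\|Hx-y\|^2}{1+\|x\|^2}\quad\text{subject to}\quad x^TDx=\ell,\qquad D>0,\ \ell>0. \tag{16}$$

With $\xi=[x^T\ 1]^T/\sqrt{1+\|x\|^2}$, this is Problem 2 with $r=1$ and

$$D_0=[H\ \ {-y}]^T[H\ \ {-y}],\quad D_1=I,\quad D_2=\mathrm{diag}\{D,-\ell\},\quad \ell_1=1,\quad \ell_2=0.$$

The last entry of a feasible $\xi$ is nonzero because $D>0$, so $x$ can always be recovered. Assumptions (H1) and (H2) are immediate. If $a\xi+bD_2\xi=0$, multiplication by $\xi^T$ gives $a=0$, and then $b=0$ because $D_2$ is nonsingular. Hence (H3) holds, and Theorems 1 and 2 apply with iterates that are feasible for (16).

### C. Several Norm Constraints

Suppose that the state contains several unit quaternions, as for a spacecraft formation, and that $H$ has full column rank. Homogenize as in (3), and choose $r$ to satisfy (H1). Assumption (H2) holds as before. The matrices $D_iX$, $i\ge1$, are nonzero and occupy disjoint rows, so (H3) holds as well.

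Theorem 1 now gives convergence to the value of the relaxation (4). For $r>1$, the iterates are feasible only for the matrix problem. If (4) has a unique solution and it is of the form $\xi_*\xi_*^T$, then $X_kX_k^T\to\xi_*\xi_*^T$ with probability one, and $\xi_*$ yields the globally optimal state estimate.

## V. Conclusions

The convergence theorem of [1] has been strengthened by enlarging the search curve to a subspace of fixed dimension. Under (H1)–(H3), which include every problem treated in [1], the feasible iterates approach the global minimizers with probability one. The cost converges linearly whenever the number of auxiliary vectors is at least the nullity of the optimal Lagrangian matrix, whether or not strict complementarity holds. The same analysis covers indefinite constraints, constrained total least squares, and matrix problems with several constraints.

## APPENDIX A: MATHEMATICAL PROOFS

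The following fact is used repeatedly. If $G\ge0$ on a subspace containing $Y$ and $GY$, then

$$\|GY\|_F^2\le\|G\|\,\langle Y,GY\rangle. \tag{A1}$$

Indeed, the compression $\tilde G$ of $G$ to that subspace satisfies $\tilde GY=GY$ and $\tilde G^2\le\|G\|\tilde G$.

### 1. Proof of Proposition 1

Let $x(\phi)=e_1\sin\phi+2e_2\cos\phi$, which is feasible for all $\phi$.

In (a), the start is $2e_2$. There, $\nabla J=e_2$ is normal to the constraint set and $J=\frac12$. However, $J(x(\phi))=\frac13$ when $\cos\phi=\frac23$.

In (b), write $x^{(i)}$ for the entries of $x$. The multipliers $\lambda=(-\frac12,\frac38)$ give

$$\xi^TG(\lambda)\xi=\tfrac38\Big[(x^{(2)}-2t)^2+\sum_{i\ge3}(x^{(i)})^2\Big].$$

This form is nonnegative and equals $f(\xi)-\frac18$ on the feasible set. Thus $\min J=\frac18$, and the null space of $G_*$ is spanned by $\xi_*=[2e_2^T\ 1]^T$ and $[e_1^T\ 0]^T$. An optimal $Y$ in (4) is represented in this basis by a $2\times2$ matrix $A\ge0$. The constraints read $A_{11}=1$ and $A_{11}+A_{22}=1$. Hence $Y$ has rank one, and strict complementarity fails.

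The iterates of [1] remain in the plane of $e_1,e_2$, so $x_k=x(\phi_k)$. The cost there is $h(\phi)=\frac18+\frac32(1-\cos\phi)^2$, and $b_k=-h'(\phi_k)x'(\phi_k)/\|x'(\phi_k)\|^2$. Since $x(\phi)+ux'(\phi)=\sqrt{1+u^2}\,x(\phi+\arctan u)$,

$$\phi_{k+1}=\phi_k-\arctan\frac{\alpha_kh'(\phi_k)}{\|x'(\phi_k)\|^2}.$$

On $[0,1]$, one has $0\le h'(\phi)\le\frac32\phi^3$ and $\|x'(\phi)\|\ge1$. By induction,

$$\phi_k\ge\phi_{k+1}\ge\phi_k\left(1-\tfrac32\alpha_{\max}\phi_k^2\right)>0.$$

The inequality $(1-u)^{-2}\le1+6u$ on $[0,\frac12]$ then gives $\phi_{k+1}^{-2}\le\phi_k^{-2}+9\alpha_{\max}$. The result follows from $h(\phi)-\frac18\ge\phi^4/6$ on $[0,1]$.

### 2. Proof of Proposition 2

Consider (4) with all matrices compressed to $\mathcal U$. The primal problem is feasible, since $\mathcal U$ contains $X$. By (H2), it has compact sublevel sets and its dual is strictly feasible. Strict feasibility of either problem implies that the two optimal values are equal [25, Theorem 3.1].

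The primal solutions form a nonempty compact face of the feasible set, and therefore include an extreme point of that set. Every such extreme point has a rank $\rho$ with $\rho(\rho+1)/2\le q$ [11, 12]. By (H1), $\rho\le r$. This solution can thus be written as $X^+(X^+)^T$, and $X^+$ minimizes Problem 2 on $\mathcal U$.

For every feasible $Z$ and every $\lambda$,

$$\langle Z,G(\lambda)Z\rangle=f(Z)+\sum_i\ell_i\lambda_i. \tag{A2}$$

Along a maximizing sequence for the dual, $\langle X,G(\lambda)X\rangle$ is therefore bounded. By (A1), $\|G(\lambda)X\|_F=O(\|G(\lambda)\|^{1/2})$ along this sequence. On the other hand, (6) gives

$$\|G(\lambda)X\|_F\ge\theta R\,\|G(\lambda)-D_0\|-\|D_0X\|_F.$$

Hence $G(\lambda)$ is bounded, and so is $\lambda$. Any limit point is dual feasible and satisfies $-\sum_i\ell_i\lambda_i=f(X^+)$. Together with (A2), this gives (5).

### 3. Proof of Proposition 3

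Since $\mathcal U$ contains $X_k$, one has $0\le\Delta_{k+1}\le\Delta_k$. Also, $\Delta_k=\langle X_k,G_*X_k\rangle\le LR^2$. By (5) and (A1),

$$\|G_kX_k\|_F^2\le\|G_k\|(\Delta_k-\Delta_{k+1}),\qquad \|G_*X_k\|_F^2\le\|G_*\|\Delta_k. \tag{A3}$$

Applying (6) to $G_k-G_*$ gives

$$\theta R\,\|G_k-G_*\|\le\left(\sqrt{\|G_k\|}+\sqrt{\|G_*\|}\right)\sqrt{\Delta_k}. \tag{A4}$$

The left side is at least $\theta R(\|G_k\|-\|G_*\|)$. Hence $\sqrt{\|G_k\|}\le\sqrt{\|G_*\|}+\sqrt{\Delta_k}/(\theta R)$, so that $\|G_k\|\le\Lambda$.

By the definition of $\bar\lambda_k$, the matrix $\bar G_kX_k$ is orthogonal to $D_1X_k,\dots,D_qX_k$. Thus, for every $\lambda$,

$$\theta R\,\|G(\lambda)-\bar G_k\|\le\|(G(\lambda)-\bar G_k)X_k\|_F\le\|G(\lambda)X_k\|_F.$$

Taking $\lambda=\lambda_*$ and $\lambda=\lambda_k$, and using (A3), yields

$$\|\bar G_k-G_*\|\le\frac{\sqrt{\|G_*\|\Delta_k}}{\theta R},\qquad \|\bar G_k-G_k\|\le\frac{\sqrt{\Lambda(\Delta_k-\Delta_{k+1})}}{\theta R}. \tag{A5}$$

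The first of these gives $\|\bar G_k\|\le\Lambda$. The bounds on $\beta$ now follow from (8), and (9) follows from (A4), (A5) and $\Lambda\le L$.

### 4. Proof of Proposition 4

Let $\alpha=1/\beta_k$. Since $\gamma'\le\|M_*\|$, condition 1 gives $\beta_k\ge\frac32\|M_*\|$. Hence $I-\alpha M_*\ge0$. Also, $I-\alpha M_k$ is nonsingular.

It is first shown that alignment is preserved, by a cone argument like that used for the noisy power method [23]. Let $\|Qv\|\le\|Pv\|$ and $v^+=(I-\alpha M_k)v$. Then $\|v\|\le\sqrt2\|Pv\|$, and

$$\|Pv^+\|\ge\left(1-\alpha m_j-\tfrac{\sqrt2}4\alpha\gamma'\right)\|Pv\|,\qquad \|Qv^+\|\le\left(1-\alpha m_{j+1}+\tfrac{\sqrt2}4\alpha\gamma'\right)\|Pv\|.$$

Since $m_{j+1}-m_j\ge\gamma'$, it follows that $\|Qv^+\|\le\|Pv^+\|$. By induction, every $\mathcal V_k$ is aligned.

Next, let $e\perp\mathcal V_k$. The projector $P$ maps the $j$-dimensional subspace in the definition of alignment bijectively onto the range of $P$. That subspace therefore contains a $v$ with $Pv=Pe$. From $v^Te=0$,

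$$\|Pe\|^2=-(Qv)^TQe\le\|Pe\|\,\|Qe\|.$$

Thus $\|Qe\|^2\ge\frac12\|e\|^2$, and

$$e^TM_ke\ge m_{j+1}\|Qe\|^2-\tfrac14\gamma'\|e\|^2\ge\tfrac14\gamma'\|e\|^2. \tag{A6}$$

Now let $Y$ be the columnwise orthogonal projection of $Z$ onto $\mathcal V_k$. Set $E=Y-Z$ and $\Phi_k=\|E\|_F^2$. Expanding $\langle Z,M_kZ\rangle=-\varepsilon_{k+1}$ with $Z=Y-E$ gives

$$2\langle M_kY,E\rangle=\langle Y,M_kY\rangle+\langle E,M_kE\rangle+\varepsilon_{k+1}.$$

Since $\mathcal V_{k+1}$ contains $Y-\alpha M_kY$,

$$\begin{aligned}\Phi_{k+1}&\le\|E-\alpha M_kY\|_F^2\\&=\Phi_k-\alpha\langle E,M_kE\rangle-\alpha\varepsilon_{k+1}-\alpha\left(\langle Y,M_kY\rangle-\alpha\|M_kY\|_F^2\right).\end{aligned}$$

The last bracket is nonnegative by condition 2, (A1) and $\alpha\|M_k\|\le1$. The columns of $E$ are orthogonal to $\mathcal V_k$, so (A6) applies to them. Using $\alpha\ge1/L'$ and $\varepsilon_{k+1}\ge0$, one obtains

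$$\Phi_{k+1}+\frac{\varepsilon_{k+1}}{L'}\le\left(1-\frac{\gamma'}{4L'}\right)\Phi_k. \tag{A7}$$

Iterating from $\Phi_0\le\|Z\|_F^2$ proves (10).

### 5. Proof of Proposition 5

Let $S=I-M/\beta$. Its eigenvalues $s_1\ge\dots\ge s_N$ lie in $[\frac12,\frac32]$.

(a) Let $w$ be the first column of $\Xi$. Let $w_1$ be its coordinate along a unit eigenvector for $s_1$, and let $w'$ be its orthogonal remainder. The event $|w_1|<t\|w\|$ is the event $|w_1|<t\|w'\|/\sqrt{1-t^2}$. By independence, its probability is at most

$$\sqrt{2/\pi}\;\frac{t\sqrt N}{\sqrt{1-t^2}}\le t\sqrt N.$$

Suppose that this event does not occur, and let $u_i=w^TS^iw$. By the Cauchy–Schwarz inequality, $u_{i+1}/u_i$ is nondecreasing. For $v=S^\tau w/\|S^\tau w\|$, this gives

$$v^TSv=\frac{u_{2\tau+1}}{u_{2\tau}}\ge\left(\frac{u_{2\tau}}{u_0}\right)^{1/(2\tau)}\ge s_1t^{1/\tau}\ge s_1-\frac{3\ln(1/t)}{2\tau}.$$

The claim follows from $v^TMv-\lambda_{\min}(M)=\beta(s_1-v^TSv)$.

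(b) The ordered eigenvalues of $M$ and $M_*$ differ by at most $\gamma'/4$. Hence $s_j-s_{j+1}\ge\gamma'/(2L')$, and $s_{j+1}/s_j\le1-\gamma'/(3L')$.

Let $\bar P$ project orthogonally onto the eigenvectors for $s_1,\dots,s_j$, and let $\bar Q=I-\bar P$. The eigenvalues of $M$ on the range of $\bar P$ lie at least $3\gamma'/4$ below those of $M_*$ on the range of $Q$. The $\sin\Theta$ theorem [26] bounds $\|Q\bar P\|$ by $\|M-M_*\|$ divided by this separation. Thus $\|Q\bar P\|\le\frac13$.

Let $\Xi_j$ consist of the first $j$ columns of $\Xi$. In an orthonormal basis of the range of $\bar P$, the matrix $\bar P\Xi_j$ is a standard normal $j\times j$ matrix $A$, independent of $\bar Q\Xi_j$. The distance from each column of $A$ to the span of the others is distributed as the modulus of a standard normal variable. The reciprocals of these distances are the norms of the rows of $A^{-1}$, so $\sigma_{\min}(A)$ is at least the smallest distance divided by $\sqrt j$. Hence $\Pr[\sigma_{\min}(A)<u]\le j^{3/2}u$ for $u>0$. The mean of $\|\bar Q\Xi_j\|_F$ is at most $\sqrt{Nj}$. With the probability claimed in (b), therefore,

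$$\sigma_{\min}(A)\ge3e^{-\gamma'\tau/(3L')}\|\bar Q\Xi_j\|_F.$$

On this event, every $v$ in the $j$-dimensional range of $S^\tau\Xi_j$ satisfies $\|\bar Qv\|\le\frac13\|\bar Pv\|$. Consequently,

$$\|Qv\|\le\|Q\bar Pv\|+\|\bar Qv\|\le\tfrac23\|v\|\le\|v\|/\sqrt2,$$

which gives $\|Qv\|\le\|Pv\|$.

### 6. Proof of Theorem 1

Feasibility and monotonicity follow from Proposition 2. Each draw is independent of the past, so Proposition 5 applies conditionally, with $M=\bar G_k$, $\beta=\beta(\bar\lambda_k)$ and $L'=L$.

*The first $\tau$ iterations of a stage.* Apply Proposition 5(a) to these draws with $t=\zeta/(4\tau^2\sqrt N)$. The probability of a failure in any stage is at most $\sum_\tau\zeta/(4\tau)=\zeta/2$. Suppose that there is none, and set

$$a_\tau=\frac2\tau\ln\frac{4\tau^2\sqrt N}{\zeta}.$$

By (5), $\langle X_*,G_kX_*\rangle=-\Delta_{k+1}$, so $\lambda_{\min}(G_k)\le-L\delta_{k+1}$. The vector $v$ of Proposition 5(a) lies in $\mathcal U_k$, on which $G_k\ge0$. Hence

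$$0\le v^TG_kv\le\lambda_{\min}(G_k)+La_\tau+2\|G_k-\bar G_k\|.$$

Using (9),

$$\delta_{k+1}\le a_\tau+\frac2\theta\sqrt{\delta_k-\delta_{k+1}}. \tag{A8}$$

This recursion is handled as in the analysis of bundle methods [17]. Let $s$ be the index reached after the $\tau$ iterations. If $\delta_s>2a_\tau$, then monotonicity and (A8) give $\delta_k\ge\delta_{k+1}(1+\theta^2\delta_{k+1}/16)$ at each of these iterations. Since $\theta\le1$ and $\delta_{k+1}\le1$, this implies $1/\delta_{k+1}-1/\delta_k\ge\theta^2/17$. In either case,

$$\delta_s\le\frac1\tau\max\left\{\frac{17}{\theta^2},\ 4\ln\frac{4\tau^2\sqrt N}\zeta\right\}. \tag{A9}$$

The total number of iterations at the end of stage $\tau$ lies between $\tau^2$ and $2\tau^2$. For $k\ge2$, the last stage completed within $k$ iterations therefore satisfies

$$\tau^2\le k\le8\tau^2. \tag{A10}$$

Since $kN\ge4$, one has $4\tau^2\sqrt N/\zeta\le(kN/\zeta)^2$. Thus (A9), (A10) and $17\sqrt8<50$ prove (11). As $\zeta$ is arbitrary, $f(X_k)\to f_*$ with probability one. Compactness of $\mathcal J$ then shows that $X_k$ approaches the set of global minimizers.

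*The last $\tau^2$ iterations of a stage.* Assume $\gamma>0$. Take $M_*=G_*$, $\gamma'=\gamma$, and an index $j\le p$ attaining $\gamma$. Set

$$a=1088\kappa^2/\theta^4,\qquad b=3N/\zeta,\qquad \tau_0=2a\ln(2ab).$$

Since $\ln(b\tau)\le\ln(2ab)+\tau/(2a)$, every $\tau\ge\tau_0$ satisfies $\tau\ge a\ln(b\tau)$. For such a stage, (A9) gives $\delta_s\le\theta^2/(64\kappa^2)$. By (9) and monotonicity,

$$\|\bar G_s-G_*\|\le\gamma/4,\qquad \|G_k-G_*\|\le\gamma/4\quad\text{for all }k\ge s.$$

Iteration $s$ makes the last draw of the stage. By Proposition 5(b), $\mathcal V_s$ fails to be aligned with conditional probability at most

$$3p^2\sqrt N\,e^{-\tau/(3\kappa)}\le3p^2\sqrt N\,(b\tau)^{-3}\le\zeta/(4\tau).$$

Over all stages, these probabilities sum to at most $\zeta/2$.

If $\mathcal V_s$ is aligned, apply Proposition 4 to the last $\tau^2$ iterations, with $M_i=G_{s+i}$, $\beta_i=\beta(\lambda_{s+i})$ and $Z=X_*$. Condition 1 follows from the bounds above, (7) and Proposition 3. Condition 2 holds because $\mathcal U_k$ contains $\mathcal V_k+G_k\mathcal V_k$. Condition 3 holds with $\varepsilon_i=\Delta_{s+i}$, by (5). The error at the end of the stage is therefore at most $LR^2e^{-\tau^2/(4\kappa)}$.

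By (A10), it follows that $\Delta_k\le LR^2e^{-k/(32\kappa)}$ for all $k\ge8\tau_0^2$. Since $N\ge2$ and $\kappa\ge2$, the number $8\tau_0^2$ is at most the threshold in (12) for an absolute constant $C$. The total probability of failure is at most $\zeta$.

### 7. Proof of Theorem 2

The polynomial $\psi$ is constructed first. Let $a=\eta/2$, $b=\beta(\bar\lambda_s)+\eta\le2L$ and $d=\lceil2\sqrt{b/a}\rceil$. With $T_d$ the Chebyshev polynomial of degree $d$, define

$$\rho_u(t)=\frac{T_d\big((a+b-2t)/(b-a)\big)}{T_d\big((a+b+2u^2)/(b-a)\big)},\qquad \psi(t)=\frac2\pi\int_0^\infty\frac{1-\rho_u(t)}{t+u^2}\,du.$$

On $[a,b]$, one has $|\rho_u(t)|\le2e^{-2d\sqrt{a/b}}\le\frac15$. Since $\frac2\pi\int_0^\infty(t+u^2)^{-1}du=t^{-1/2}$, this proves (13). Because $\rho_u(-u^2)=1$, the integrand is a polynomial in $t$ of degree at most $d-1\le4\sqrt{L/\eta}$. The same is then true of $\psi$.

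The modified spaces $\mathcal U_k$ still contain $X_k$ and all $D_iX_k$, so Propositions 2 and 3 apply. In particular, $\bar G_s$ and all $G_k$ with $k\ge s$ lie within $\eta/(100p)$ of $G_*$. Thus

$$0.99\,(G_*+\eta I)\le\bar G_s+\eta I\le1.01\,(G_*+\eta I),$$

and the spectrum of $\bar G_s+\eta I$ lies in $[a,b]$. By (13), $B>0$ and

$$\tfrac12(G_*+\eta I)\le B^{-2}\le2(G_*+\eta I). \tag{A11}$$

Let $M_*=BG_*B$. By the Courant–Fischer theorem, its $i$th eigenvalue lies within a factor of two of $g_i/(g_i+\eta)$. Hence $m_1=0$, $m_{p+1}\ge\frac14$ and $\|M_*\|\le2$. There is therefore a $j\le p$ with $m_{j+1}-m_j\ge\gamma':=1/(4p)$.

By (A11), $\|B\|^2\le2/\eta$. The matrices $B\bar G_sB$ and $BG_kB$ thus lie within $1/(50p)\le\gamma'/4$ of $M_*$, and have norms at most $\frac52$.

Set $\hat{\mathcal V}_k=B^{-1}\mathcal V_k$. Then (14) becomes

$$\hat{\mathcal V}_s=\mathrm{range}\left[(I-B\bar G_sB/5)^\tau\Xi\right],\qquad \hat{\mathcal V}_{k+1}=(I-BG_kB/5)\hat{\mathcal V}_k.$$

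By Proposition 5(b) with $\beta=L'=5$, the space $\hat{\mathcal V}_s$ is aligned with probability at least $1-\zeta$. Furthermore, $BG_kB\ge0$ on $B^{-1}\mathcal U_k$, which contains $\hat{\mathcal V}_k+BG_kB\hat{\mathcal V}_k$. For $Z=B^{-1}X_*$, equations (5) and (A11) give

$$\langle Z,BG_kBZ\rangle=-\Delta_{k+1},\qquad \|Z\|_F^2\le2\eta R^2.$$

Proposition 4 now yields (15). Each multiplication of a vector by $B$ uses $O(\sqrt{L/\eta})$ products, which gives the stated count.

### 8. Proof of Corollary 1

Part (a) is Theorem 1 applied to (3).

For (b), fix $\mu$ with $\overline W+\mu D>0$. On the constraint set,

$$J(x)+\tfrac12\mu\ell=\tfrac12x^T(\overline W+\mu D)x-y^TWHx+\tfrac12y^TWy.$$

The sets $\mathcal J$, for $y\in\mathcal Y$, therefore lie in one compact subset of the feasible set of (3). That feasible set does not depend on $y$, and the constraint gradients are independent throughout it. Hence $R$, $1/\theta$ and $\Delta_0$ are bounded on $\mathcal Y$, and $R\ge1$.

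From $G_*X_*=0$ and (6), one has $\|G_*-D_0\|\le\|D_0\|/\theta$. Thus $\lambda_*$, $\Lambda$ and $L$ are also bounded on $\mathcal Y$.

The leading $n\times n$ block of $G_*$ is $\frac12\overline W+\lambda_{*,1}D\ge0$. By Cauchy interlacing, $g_{p+1}$ is at least the $p$th smallest eigenvalue of this block. That eigenvalue is continuous in $\lambda_{*,1}$. By hypothesis, it is positive on the closed set of values for which the block is positive semi-definite. Since $\lambda_{*,1}$ is bounded, $\gamma\ge g_{p+1}/p$ is bounded away from zero on $\mathcal Y$. The claim now follows from (12).
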